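\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{An elementary proof that $A(19,6,8)\le 690$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a binary code of length $19$, constant weight $8$ and
minimum distance at least $6$ has at most $690$ words. The proof
combines two Delsarte inequalities with four counting inequalities,
and every step can be checked by hand. The bound is stronger than the
semidefinite programming bounds $718$ of Schrijver and $693$ of Polak.
It is weaker than Chang's computer-assisted bound $673$, which we do
not reprove.
\end{abstract}

\maketitle

\section{Introduction and main result}

Write $A(n,d,w)$ for the largest number of binary words of length $n$
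and weight $w$ whose pairwise Hamming distances are all at least $d$.
For $(n,d,w)=(19,6,8)$, Delsarte's linear program \cite{Delsarte} gives
the upper bound $751$, Schrijver's semidefinite program
\cite{Schrijver} gives $718$, and Polak's program $B_4$ gives $693$;
see \cite[Table~2]{Polak}. Chang \cite{Chang} recently showed that
Polak's stronger program $A_4$ has value at most $673.0400143\ldots$,
so that $A(19,6,8)\le673$. That proof rests on a rational certificate
with $9123$ blocks, for a program with more than $59$ million nonzero
coefficients.

This note comes from an attempt to find a simple proof of Chang's
theorem, and it falls short of that aim. We prove neither
$A(19,6,8)\le673$ nor any bound on $A_4(19,6,8)$. We prove the
following weaker statement, which shows that the previous record $693$
can be beaten by a short counting argument.

\begin{theorem}\label{thm:main}
$A(19,6,8)\le690$.
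\end{theorem}

The proof is self-contained, but its methods have precedents. The local
packing bounds are of Johnson's type \cite{Johnson}. Constraints on
large distances were added to Delsarte's program by Best et
al.\ \cite{BBMOS} and, for constant weight codes, by Agrell, Vardy and
Zeger \cite{AVZ} and by Kang, Kim and Toan \cite{KKT}. The integrality
argument behind \eqref{eq:five} is standard; compare
\cite{CS,KKT,Liu}. The main additional step, inequality
\eqref{eq:product}, multiplies the slack in a packing bound on nine
coordinates by the slack in a packing bound on the other ten. Products
of valid inequalities are a general tool in integer programming
\cite{SA}. The closest earlier use in coding theory that we know is by
Mounits, Etzion and Litsyn \cite[Section~IV]{MEL}, who count nearly
antipodal pairs of uncovered words.

\section{Two Delsarte inequalities}

Identify words with subsets of $X=\{1,\dots,19\}$. Throughout, $C$ is a
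family of $M\ge1$ subsets of size $8$, called codewords, any two of
which share at most $5$ points. For $c\in C$ and $0\le k\le5$, put
\[
a_k(c)=|\{c'\in C:|c\cap c'|=k\}|,
\qquad
a_k=\frac1M\sum_{c\in C}a_k(c).
\]
Thus
\begin{equation}\label{eq:sum}
a_0+a_1+a_2+a_3+a_4+a_5=M-1.
\end{equation}
We need Delsarte's inequalities \cite{Delsarte} of degrees $1$ and $4$,
and we include their proofs.

Let $d_p$ be the number of codewords containing the point $p$. Then
$\sum_p d_p=8M$ and $\sum_p d_p^2=\sum_{c,c'\in C}|c\cap c'|$, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D1}
8+a_1+2a_2+3a_3+4a_4+5a_5\ge\frac{64M}{19}.
\end{equation}

Next, let $\pi$ range over all sets of four disjoint pairs
$\{p_i<q_i\}$ in $X$, and put
\[
f_\pi(c)=\prod_{i=1}^4\bigl(\one_c(p_i)-\one_c(q_i)\bigr).
\]
Let $c,c'$ be $8$-sets with $|c\cap c'|=k$. The sets $c\setminus c'$
and $c'\setminus c$ have $8-k$ points each, and $k+3$ points lie
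outside $c\cup c'$. A pair of $\pi$ contributes to $f_\pi(c)f_\pi(c')$
the factor $-1$ if it joins $c\setminus c'$ to $c'\setminus c$, the
factor $+1$ if it joins $c\cap c'$ to $X\setminus(c\cup c')$, and the
factor $0$ otherwise. Counting by the number $r$ of pairs of the first
kind, we find that $\sum_\pi f_\pi(c)f_\pi(c')$ equals
\[
S(k)=\sum_{r=0}^4(-1)^r\,r!\binom{8-k}{r}^{2}
(4-r)!\binom{k}{4-r}\binom{k+3}{4-r}.
\]
The terms of this sum are as follows.
\begin{center}
\begin{tabular}{crrrrrr}
\toprule
$k$ & $r=0$ & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $S(k)/480$\\
\midrule
$0$ & $0$ & $0$ & $0$ & $0$ & $117600$ & $245$\\
$1$ & $0$ & $0$ & $0$ & $-29400$ & $29400$ & $0$\\
$2$ & $0$ & $0$ & $9000$ & $-24000$ & $5400$ & $-20$\\
$3$ & $0$ & $-3000$ & $18000$ & $-10800$ & $600$ & $10$\\
$4$ & $840$ & $-13440$ & $18144$ & $-2688$ & $24$ & $6$\\
$5$ & $8400$ & $-30240$ & $10080$ & $-240$ & $0$ & $-25$\\
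$8$ & $554400$ & $0$ & $0$ & $0$ & $0$ & $1155$\\
\bottomrule
\end{tabular}
\end{center}
Expanding $\sum_\pi\bigl(\sum_{c\in C}f_\pi(c)\bigr)^2\ge0$ and
dividing by $480M$ gives
\begin{equation}\label{eq:D4}
1155+245a_0-20a_2+10a_3+6a_4-25a_5\ge0.
\end{equation}

\section{The counting inequalities for
\texorpdfstring{$(19,6,8)$}{(19,6,8)}}

For a $5$-set $T\subseteq X$, let $\lambda_T$ be the number of
codewords containing $T$. There are $11628$ such sets, and
$\sum_T\lambda_T=56M$ and $\sum_T\lambda_T(\lambda_T-1)=Ma_5$. Since
$\lambda_T$ is an integer,
\[
\lambda_T(\lambda_T-1)-6\lambda_T+12=(\lambda_T-3)(\lambda_T-4)\ge0.
\]
Summing over $T$ gives
\begin{equation}\label{eq:five}
a_5\ge336-\frac{139536}{M}.
\end{equation}

The other three inequalities come from $9$-sets. For a $9$-set
$Y\subseteq X$, let $n_j(Y)$ be the number of codewords with exactly
$j$ points in $Y$. We claim that
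\begin{equation}\label{eq:local}
s(Y):=n_7(Y)+4n_8(Y)\le4,
\qquad
t(Y):=n_1(Y)+5n_0(Y)\le13.
\end{equation}

For the first bound, note that distinct codewords $c,c'$ satisfy
$|(Y\setminus c)\cup(Y\setminus c')|\ge4$. Hence, if some codeword lies
in $Y$, no other codeword has $7$ or more points in $Y$, and $s(Y)=4$.
If none does, the codewords counted by $n_7(Y)$ give disjoint pairs
$Y\setminus c$, and there are at most $4$ of these.

For the second bound, put $Z=X\setminus Y$, so that $|Z|=10$. Distinct
codewords satisfy $|(Z\setminus c)\cup(Z\setminus c')|\ge5$. The set
$Z\setminus c$ is a triple if $|c\cap Y|=1$ and a pair if
$|c\cap Y|=0$. So any two of these triples share at most one point,
there is at most one pair, and such a pair misses every triple. If
there is no pair, each of the $10$ points lies in at most $4$ triples,
and $n_1(Y)\le\lfloor40/3\rfloor=13$. If there is a pair, each of the
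other $8$ points lies in at most $3$ triples, and $n_1(Y)\le8$. This
proves \eqref{eq:local}.

Now take codewords $c,c'$ with $|c\cap c'|=k$, and count the $9$-sets
$Y$ with $|Y\cap c|\ge7$ and $|Y\cap c'|\le1$. Such a set misses at most
one point of $c\cap c'$ and contains at most one, so $k\le2$. It is
obtained from $c$ by adding one point, or by deleting one point and
adding two points of $X\setminus c$. As $k+3$ points lie outside
$c\cup c'$, the counts are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccc}
\toprule
$(|Y\cap c|,|Y\cap c'|)$ & $(8,0)$ & $(8,1)$ & $(7,0)$ & $(7,1)$
 & Weighted\\
Weight in $s(Y)t(Y)$ & $20$ & $4$ & $5$ & $1$ & total\\
\midrule
$k=0$ & $3$ & $8$ & $8\binom32$ & $8\cdot8\cdot3$ & $404$\\
$k=1$ & $0$ & $4$ & $\binom42$ & $7\cdot4+7\binom42$ & $116$\\
$k=2$ & $0$ & $0$ & $0$ & $2\binom52$ & $20$\\
\bottomrule
\end{tabular}
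\end{center}
In the entry $7\cdot4+7\binom42$, the first term counts the sets that
omit the common point of $c$ and $c'$, and the second those that
contain it.

Fix $c\in C$ and sum $t(Y)\le13$ over the eleven $9$-sets containing
$c$. By the columns $(8,0)$ and $(8,1)$, a codeword disjoint from $c$
contributes $5\cdot3+8=23$, and one meeting $c$ in a single point
contributes $4$. Thus $23a_0(c)+4a_1(c)\le143$. In particular, the
integer $5a_0(c)+a_1(c)$ is at most $\lfloor143/4\rfloor=35$.
Averaging over $c$ gives
\begin{equation}\label{eq:far}
23a_0+4a_1\le143,
\qquad
5a_0+a_1\le35.
\end{equation}

Finally, sum over all $92378$ sets $Y$ of size $9$. Each codeword
contributes $8\binom{11}{2}+4\cdot11=484$ to $\sum_Ys(Y)$, and
$8\binom{11}{8}+5\binom{11}{9}=1595$ to $\sum_Yt(Y)$. The last column
of the table evaluates $\sum_Ys(Y)t(Y)$. By \eqref{eq:local},
\begin{align*}
0&\le\sum_Y\bigl(4-s(Y)\bigr)\bigl(13-t(Y)\bigr)\\
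&=52\cdot92378-(13\cdot484+4\cdot1595)M+(404a_0+116a_1+20a_2)M.
\end{align*}
Dividing by $4M$, we obtain
\begin{equation}\label{eq:product}
101a_0+29a_1+5a_2\ge3168-\frac{1200914}{M}.
\end{equation}

\section{The exact certificate}

It remains to bound the linear form
\[
L=27a_5+34a_2+18a_1-223a_0
\]
from both sides.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add $4$ times \eqref{eq:D1} to \eqref{eq:D4}, and subtract $22$ times
\eqref{eq:sum}. The variables $a_3$ and $a_4$ cancel, and the result is
\[
L\le1165+\frac{162M}{19}.
\]
On the other hand, \eqref{eq:five}, \eqref{eq:product} and
\eqref{eq:far} give
\begin{align*}
5L&=135a_5+34(101a_0+29a_1+5a_2)-23(23a_0+4a_1)-804(5a_0+a_1)\\
&\ge135\Bigl(336-\frac{139536}{M}\Bigr)
+34\Bigl(3168-\frac{1200914}{M}\Bigr)-23\cdot143-804\cdot35\\
&=121643-\frac{59668436}{M}.
\end{align*}
So the size $M$ of every nonempty code satisfies
\begin{equation}\label{eq:final}
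\frac{810M}{19}+\frac{59668436}{M}\ge115818.
\end{equation}
A code with more than $690$ words would have a subcode with exactly
$691$ words. But for $M=691$ the left side of \eqref{eq:final} is
\[
\Bigl(29458+\frac{8}{19}\Bigr)+\Bigl(86350+\frac{586}{691}\Bigr)
<115810,
\]
a contradiction.
\end{proof}

\section{Consistency checks}

Nothing in this section is needed for the proof. The numbers $v_k$ of
$8$-sets meeting a fixed $8$-set in $k=0,1,\dots,8$ points are
\[
165,\ 2640,\ 12936,\ 25872,\ 23100,\ 9240,\ 1540,\ 88,\ 1.
\]
Each $f_\pi$ sums to zero over all $8$-sets, so $\sum_kv_kS(k)$ must
vanish. It does, by the first table and the two further values
$S(6)/480=15$ and $S(7)/480=315$.

For a fixed $9$-set $Y$, the weights defining $t(Y)$, summed over all
$8$-sets, give $9\binom{10}{7}+5\binom{10}{8}=1305$. The totals in the
second table must therefore satisfy
\[
404v_0+116v_1+20v_2=484\cdot1305,
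\]
and both sides equal $631620$.

For $M=690$, the vector
\[
(a_0,\dots,a_5)=\Bigl(1,\ 30,\ \frac{183}{2},\ \frac{593}{2},\
136,\ 134\Bigr)
\]
satisfies \eqref{eq:sum}--\eqref{eq:five}, \eqref{eq:far} and
\eqref{eq:product}. So no other choice of multipliers for these
constraints at $M=690$ yields a contradiction.

\subsection*{Data availability}
The proof uses no data or software. All numbers needed to verify it
appear above.

\subsection*{Use of AI tools}
An AI model (Claude) found the argument and wrote this note.

\end{document}
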